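# The EM test for the number of subgroups with a growing number of covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** Gao, Shen, Ning, Feng and Hu (2021) proposed an EM test for the number of patient subgroups in a mixture of generalized linear models. They derived its null limit for a fixed number of covariates, assuming that the mixed second derivatives of the component density vanish. We remove that assumption and let the number $d$ of covariates grow with the sample size $n$. For any number of subgroups under the null hypothesis, the law of the statistic is approximated by that of a Gaussian projection on a cone of rank-one matrices, with error at most $n^{\epsilon}(d^3/n)^{1/4}$. The same bound holds for the level error of the test with a simulated critical value. The exponent 3 cannot be lowered: in a logistic mixture satisfying all our regularity conditions, the Gaussian critical value gives a type-I error tending to one when $d^3/n\to\infty$.

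**Key words:** Berry–Esseen bound; EM test; generalized linear model; growing dimension; mixture model; subgroup analysis.

## 1. Introduction

Patients with the same diagnosis can differ in how their biomarkers relate to the clinical outcome. A finite mixture of generalized linear models (GLMs) describes such differences, and the first question is how many subgroups the data support. Gao et al. (2021) answer it by a sequence of EM tests, building on Chen and Li (2009) and Li and Chen (2010). Their main theorem gives a mixture of chi-square laws as the null limit. It holds for a fixed number of covariates and under their Condition (C8), which asks the mixed second derivatives of the density to vanish. In a GLM these derivatives contain the factors $X_jX_k$, so the condition essentially allows one nonzero subgroup-specific covariate per patient.

In fixed dimension, the form of the limit without (C8) is known. Niu, Li and Zhang (2011) treated homogeneity with a vector mixing parameter. Kasahara and Shimotsu (2012) tested $m_0$ against $m_0+1$ components in the presence of common parameters. Both obtain projections of a Gaussian vector on a cone. Normal regressions and censored durations are studied by Kasahara and Shimotsu (2015) and Kasahara et al. (2026). Wang, Chen and Xi (2023) give tail bounds for the EM test of homogeneity, again with a mixing parameter of fixed dimension.

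Work with many covariates has addressed other questions. Takeishi (2023) tests for the existence of a subgroup when many covariates enter the mixing weights. Fan et al. (2018) study detection rates in sparse mixtures of regressions, and Zhang et al. (2020) study inference on the coefficients of two given components. For regular models, the dimension at which the chi-square approximation to a likelihood ratio fails is well studied (Portnoy, 1988; He et al., 2020). In logistic regression with Gaussian covariates it is governed by $d^{3/2}/n$ (Chardon, Pathak and Zhivotovskiy, 2026).

We know of no corresponding result for testing the order of a mixture of GLMs, and this paper provides one. Theorems 1–3 extend the three theorems of Gao et al. (2021) to growing dimension, without (C8) and with explicit error bounds. Theorem 4 shows that the growth condition has the best possible exponent. The price is stronger moment assumptions: sub-Gaussian covariates, and derivatives of the log-density with moments of all orders.

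## 2. Method

### 2.1 The framework

Let $D=(Y,X,Z)$, where $X\in\mathbb R^p$ has subgroup-specific effects and $Z\in\mathbb R^q$ has common effects. Put $W=(X^T,Z^T)^T$ and $d=p+q$. Let $f(y;\eta)$ be a GLM density with respect to a measure $\nu$, with linear predictor $\eta\in\mathbb R$ and known dispersion. For compact sets $\Theta\subset\mathbb R^p$ and $\Gamma\subset\mathbb R^q$, a mixing distribution $\Psi$ on $\Theta$, and $\gamma\in\Gamma$, write
$$f(D;\Psi,\gamma)=\int f(Y;X^T\theta+Z^T\gamma)\,d\Psi(\theta).$$
Let $l_n$ be the log-likelihood of independent copies $D_1,\dots,D_n$.

Under the null hypothesis, the true mixing distribution $\Psi_0$ has $m_0$ atoms $\theta_{0h}$ with weights $\alpha_{0h}$. Write $\eta_h=X^T\theta_{0h}+Z^T\gamma_0$ and $f_0=f(D;\Psi_0,\gamma_0)$. The dimensions, the parameter sets, the true parameters and the law of $W$ may depend on $n$. The kernel $f$ and the order $m_0$ are fixed.

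### 2.2 EM test

Let $(\hat\Psi_0,\hat\gamma_0)$ be the null maximum likelihood estimator, with atoms $\hat\theta_{0h}$. These atoms determine closed cells $I_1,\dots,I_{m_0}\subset\mathbb R^p$. One may use their Voronoi cells, or the slabs based on $\theta^T\mathbf 1$ of Gao et al. (2021).

A *split parameter* $\vartheta$ consists of $\gamma$ and a mixing distribution with masses $\alpha_h\beta_h$ at $\theta_{1h}$ and $\alpha_h(1-\beta_h)$ at $\theta_{2h}$, for $h\le m_0$. Its penalized log-likelihood is
$$pl_n(\vartheta)=l_n(\vartheta)+\sum_h\mathrm{pen}(\beta_h).$$
The penalty is continuous on $(0,1)$, vanishes at $1/2$, and is nondecreasing before and nonincreasing after that point. The usual choice $C\log(1-|1-2\beta|)$ qualifies.

Fix an integer $K$ and a finite set $\mathcal B\subset(0,1/2]$ containing $1/2$. For each $\beta_0\in\mathcal B^{m_0}$, let $\vartheta^{(1)}$ maximize $pl_n$ subject to $\beta=\beta_0$ and $\theta_{1h},\theta_{2h}\in I_h$. Given $\vartheta^{(k)}$, let $w_{ijh}$ be the posterior probability of component $(j,h)$ for patient $i$, and set
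$$\alpha_h^{(k+1)}=n^{-1}\sum_i(w_{i1h}+w_{i2h}),\qquad
\theta_{jh}^{(k+1)}=\arg\max_{\theta\in\Theta}\sum_iw_{ijh}\log f(Y_i;X_i^T\theta+Z_i^T\gamma^{(k)}),$$
$$\beta_h^{(k+1)}=\arg\max_\beta\Big\{\sum_iw_{i1h}\log\beta+\sum_iw_{i2h}\log(1-\beta)+\mathrm{pen}(\beta)\Big\}.$$
Then update $\gamma\in\Gamma$ by its own M-step. No iteration decreases $pl_n$. The statistic is
$$EM_n^{(K)}=\max_{\beta_0\in\mathcal B^{m_0}}2\{pl_n(\vartheta^{(K)})-l_n(\hat\Psi_0,\hat\gamma_0)\}.$$

Gao et al. (2021) display a further term $q_\lambda$ in the update of $\theta_{jh}$ without defining it, and we take it to be zero. Our proofs are unchanged if the penalty in the last display is evaluated at $\beta_0$, as in their formula.

## 3. Asymptotic theory

The constants $c,C>0$ do not depend on $n$. An event holds *with overwhelming probability* if, for every $L$, it fails with probability at most $n^{-L}$ for large $n$. We write $A\prec a$, or $A=O_\prec(a)$, if $|A|\le n^\epsilon a$ with overwhelming probability for every $\epsilon>0$. For a uniform bound, one event serves all indices. Put
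$$\rho_n=(d/n)^{1/2},\qquad e_n=(d^3/n)^{1/4},\qquad
\Delta_n=\begin{cases}e_n^2,&\mathcal B=\{1/2\},\\ e_n,&\text{otherwise.}\end{cases}$$
Our growth condition is
$$d^3\le n^{1-c}\quad\text{for some }c>0.\tag{1}$$
Conditions (A1)–(A5) and the proofs of the theorems are in the Supplementary File.

As in Kasahara and Shimotsu (2012), we describe each pair of atoms by its mean and its spread:
$$\theta_{1h}=\theta_{0h}+\mu_h+\Big(\frac{1-\beta_h}{\beta_h}\Big)^{1/2}v_h,\qquad
\theta_{2h}=\theta_{0h}+\mu_h-\Big(\frac{\beta_h}{1-\beta_h}\Big)^{1/2}v_h.$$
Set
$$t(\vartheta)=(\alpha-\alpha_0,\ \mu_1,\dots,\mu_{m_0},\ \gamma-\gamma_0,\ v_1v_1^T,\dots,v_{m_0}v_{m_0}^T).$$
We use $|\cdot|$ for the Euclidean norm, which is the Frobenius norm on matrix entries, and $\|\cdot\|$ for the operator norm.

**Theorem 1.** *Assume (A1)–(A5) and (1). Under the null hypothesis, for every $\beta_0\in\mathcal B^{m_0}$ and $k\le K$,*
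$$|t(\vartheta^{(k)})|\prec\rho_n,\qquad |\beta_h^{(k)}-\tfrac12|\le|\beta_{0h}-\tfrac12|+O_\prec(e_n).$$
*In particular $|\theta_{jh}^{(k)}-\theta_{0h}|\prec(d/n)^{1/4}$. The first bound also holds for the null estimator, viewed as a split parameter with all $v_h=0$.*

Next let $t=(t_1,M)$. Here $t_1=(a,\mu_1,\dots,\mu_{m_0},g)$ with $\sum_ha_h=0$, and $M=(M_1,\dots,M_{m_0})$ consists of symmetric $p\times p$ matrices. With $r_{kh}=\partial_\eta^kf(Y;\eta_h)/f_0$, define the score vector $b$ by
$$s(t)=\langle t,b\rangle=\sum_h\Big[a_hr_{0h}+\alpha_{0h}\Big\{r_{1h}(X^T\mu_h+Z^Tg)+\tfrac12r_{2h}X^TM_hX\Big\}\Big].$$
It includes the mixed derivatives and the score for $\gamma$. Let $S_n=n^{-1/2}\sum_ib_i$ and $B=E\,bb^T$. Partition $B$ according to $(t_1,M)$, and put $\tilde B_{22}=B_{22}-B_{21}B_{11}^{-1}B_{12}$.

Let $\mathcal C=\{M:M_h=v_hv_h^T,\ v_h\in\mathbb R^p\}$, and define
$$\mathcal T(B)=\{(-B_{11}^{-1}B_{12}M,\,M):M\in\mathcal C,\ \langle M,\tilde B_{22}M\rangle=1\},\qquad
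\Phi(x,B)=\sup_{t\in\mathcal T(B)}\langle t,x\rangle.$$

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$EM_n^{(K)}-\Phi(S_n,B)_+^2\ \prec\ \Delta_n\{1+\Phi(S_n,B)_+\}.$$

For $G\sim N(0,B)$, let
$$T=\Phi(G,B)_+^2=\sup_{M\in\mathcal C}\{2\langle M,w\rangle-\langle M,\tilde B_{22}M\rangle\},$$
where $w=G_2-B_{21}B_{11}^{-1}G_1\sim N(0,\tilde B_{22})$. To carry out the test, evaluate the scores at the null estimator, obtaining $\hat b_i$ and $\hat B=n^{-1}\sum_i\hat b_i\hat b_i^T$. Let $\hat c$ be the $(1-\alpha_*)$-quantile, given the data, of $\hat T=\Phi(\hat G,\hat B)_+^2$ with $\hat G\sim N(0,\hat B)$. Our main result is the following.

**Theorem 3.** *Under the assumptions of Theorem 1, fix $x_0>0$, $\epsilon>0$ and $\alpha_*\in(0,1/2)$. For all large $n$,*
$$\sup_{x\ge x_0}\big|P(EM_n^{(K)}\le x)-P(T\le x)\big|\le n^\epsilon\Delta_n,\tag{2}$$
$$\big|P(EM_n^{(K)}>\hat c)-\alpha_*\big|\le n^\epsilon\Delta_n.\tag{3}$$

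Thus the test is valid with up to $n^{1/3-c}$ covariates, with no sparsity assumption. In fixed dimension the error is at most $n^{-1/4+\epsilon}$, or $n^{-1/2+\epsilon}$ when $\mathcal B=\{1/2\}$.

If the mixed derivatives vanish, $s(t)$ depends on the $M_h$ only through their diagonals, which range over an orthant. For $q=0$, the law of $T$ is then the chi-square mixture in Theorem 3 of Gao et al. (2021). For $q>0$, the score for $\gamma$ must also be projected out, as it is in $\tilde B_{22}$ here.

## 4. Examples

### 4.1 Normal, Poisson and logistic mixture models

The regularity conditions hold uniformly in the dimension for the standard GLMs.

**Proposition 1.** *Assume (A1). Conditions (A2)–(A4) hold for every $m_0$ in each of the following cases.*

*(a) The model is normal linear with unit variance or Poisson log-linear, and $\sup_n\sup_{|u|=1}P(|u^TW|\le x)\to0$ as $x\to0$.*

*(b) The model is logistic, $W$ is Gaussian, possibly with one constant coordinate, and $\mathrm{Cov}(\eta_1,\dots,\eta_{m_0})\succeq cI$.*

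Below, $\mathbb G$ is a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. In dimension $p$, its extreme eigenvalues are $\pm2\sqrt p+O_p(p^{-1/6})$ (Tracy and Widom, 1996).

**Corollary 1.** *Consider the normal linear model under (A1), with $m_0=1$, $q=0$ and $X\sim N(0,I_p)$. If $p\to\infty$ and (1) holds, then under the null hypothesis*
$$\frac{EM_n^{(K)}-4p/3}{4\sqrt p/3}\to N(0,1)\quad\text{in distribution}.$$

*Proof.* Here $B_{12}=0$. For a unit vector $u$, the score of $uu^T$ is proportional to $\{(Y-\eta_1)^2-1\}(u^TX)^2$. Two such scores have correlation $\{1+2(u^Tu')^2\}/3$. Hence $\Phi(G,B)$ has the law of $\{\lambda_{\max}(\mathbb G)+\zeta\}/\sqrt3$, with $\zeta\sim N(0,1)$ independent of $\mathbb G$. Apply (2). ∎

Any mixture of $\chi_0^2,\dots,\chi_p^2$ has quantiles at most $p+O(\sqrt p)$. Calibration by such a mixture therefore has type-I error tending to one in this model. Uncorrelated covariates are not a substitute for (C8).

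### 4.2 A logistic mixture that attains the boundary

Let $U$ be uniform on $\{-1,0,1,2\}$ and let $\xi\sim N(0,I_{p-1})$ be independent of $U$. Take the logistic model with
$$X=(U,\ 1\{U=0\}\xi^T)^T,\qquad Z=1,\qquad m_0=1,\qquad\theta_{01}=0,\qquad\gamma_0=-\log2.$$
Let $\Theta$ and $\Gamma$ be unit balls about the true values, and let $I_1=\mathbb R^p$.

**Theorem 4.** *This model satisfies (A1)–(A5). Suppose that $\mathcal B\ne\{1/2\}$, that $p^3/n\to\infty$, and that $p\le n^{1-c}$. Then there is $c'>0$ such that*
$$T\le\tfrac{80}{49}p+O_p(\sqrt p),\qquad
P\Big\{EM_n^{(K)}\ge\tfrac{80}{49}p+c'p(p/n)^{1/4}\Big\}\to1.$$
*Consequently the left side of (2) tends to one. So does the type-I error of the test that uses any fixed quantile of $T$.*

The theorem covers the choice $\mathcal B=\{0.1,0.3,0.5\}$ suggested by Gao et al. (2021). An unequal split is skewed and adds a cubic term to the likelihood. In this model that term contributes order $p(p/n)^{1/4}$, which exceeds $\sqrt p$ exactly when $p^3$ exceeds $n$.

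## 5. Discussion

Theorems 3 and 4 place the limit of the Gaussian approximation at $d=n^{1/3}$, up to a factor $n^\epsilon$. The boundary is a worst case over our class of models, and particular models may tolerate more covariates. We do not know the best exponent for $\mathcal B=\{1/2\}$. Theorem 4 concerns the quantiles of $T$ and makes no claim about $\hat c$ beyond the boundary.

We have not treated unknown dispersion. As in Gao et al. (2021), the estimators are global maximizers, and we do not address the cost of computing them or of evaluating $\Phi$.

---

# Supplementary File

## S1. Assumptions

Write $\|\cdot\|_k$ for the $L^k$ norm under the null law, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. Put
$$\delta=f(D;\Psi,\gamma)/f_0-1,\qquad\|t\|_B=\|s(t)\|_2,\qquad
\mathrm{dist}(\Psi,\gamma)=\mathcal W_1(\Psi,\Psi_0)+|\gamma-\gamma_0|,$$
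where $\mathcal W_1$ is the Wasserstein distance. All constants are independent of $n$.

**(A1)** For unit vectors $u$, $\|u^TW\|_{\psi_2}\le C$ and $E(u^TW)^2\ge c$. The sets $\Theta$ and $\Gamma$ lie in balls of radius $C$ about the origin, and contain the balls of radius $c$ about the $\theta_{0h}$ and $\gamma_0$. Also $\alpha_{0h}\ge c$, and $|\theta_{0h}-\theta_{0k}|\ge c$ for $h\ne k$.

**(A2)** The density $f$ is positive on a support free of $\eta$ and is four times continuously differentiable in $\eta$, with $\int\partial_\eta^kf\,d\nu=0$ for $k=1,2$. Define
$$H(y,W)=1+\max_{h,\,1\le k\le4}\sup_{|x|\le1}|\partial_\eta^k\log f(y;\eta_h+x)|,\qquad
\Lambda=\frac{\sup_\eta\{f(Y;\eta)+|\partial_\eta f(Y;\eta)|\}}{f_0}.$$
Then $E\Lambda^c\le C$, and for all $h$ and $k$,
$$E\sup_{|x|\le1}\int H(y,W)^kf(y;\eta_h+x)\,d\nu(y)\le C_k.$$

**(A3)** For each $\iota>0$ there is $c_\iota>0$ such that $\|\delta\|_1\ge c_\iota$ whenever $\Psi$ has at most $2m_0$ atoms and $\mathrm{dist}(\Psi,\gamma)\ge\iota$.

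**(A4)** For some matrix $\Sigma\succeq I_p$ and all $t$,
$$\|t\|_B\ge c\Big\{|t_1|+\sum_h|\mathrm{tr}(\Sigma M_h)|\Big\}.$$

**(A5)** If $|\hat\theta_{0h}-\theta_{0h}|\le c$ for all $h$, then $I_h$ contains the ball of radius $c$ about $\theta_{0h}$ and misses those about $\theta_{0k}$, $k\ne h$.

For a fixed model, (A3) is identifiability of the true parameter, by compactness. Condition (A4) is then weaker than nonsingularity of $B$. Voronoi cells always satisfy (A5). The slabs satisfy it if $|\mathbf 1^T(\theta_{0h}-\theta_{0k})|\ge c\sqrt p$ for $h\neq k$.

Write $H=H(Y,W)$ and
$$\mathcal L=\{t:M=0\},\qquad\mathcal K=\{t:M\in\mathcal C\},\qquad|x|_*=\sup_{t\in\mathcal K,\,|t|\le1}|\langle t,x\rangle|.$$
We have $Eb=0$ and $|r_{kh}|\le CH^k$. Since $\mathrm{tr}(\Sigma vv^T)\ge|vv^T|$, the conditions give
$$c|t|\le\|t\|_B\le\|s(t)\|_4\le C|t|\qquad(t\in\mathcal K).\tag{S1}$$
They also give $\||b|\|_k\le C_kd$, $\max_iH_i\prec1$ and $\max_i|W_i|\prec\sqrt d$. For fixed $A$, the set $\{t\in\mathcal K:|t|\le1\}$ has an $n^{-A}$-net of size at most $\exp(C_Ad\log n)$. We often use the identities
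$$(d\rho_n)^{1/2}=e_n,\qquad n\rho_n=\sqrt{nd},\qquad\sqrt{nd}\,\rho_n^2=e_n^2.$$

## S2. Proof of Theorems 1–4

The lemmas stated in this section are proved in Section S3.

### S2.1 Proof of Theorem 1

Let $\underline\beta=\min\mathcal B$ and $C_0=-m_0\,\mathrm{pen}(\underline\beta)$. Call a split parameter *balanced* if all $\beta_h\in[\underline\beta/2,1-\underline\beta/2]$. Call a parameter with at most $2m_0$ atoms *plausible* if its log-likelihood is at least $l_n(\Psi_0,\gamma_0)-C_0$.

For balanced $\vartheta$, put $t=t(\vartheta)$, $\rho=|t|$, $V=\sum_h|v_h|^2$, $\chi=\max_h|1-2\beta_h|$ and
$$L_h=X^T\mu_h+Z^Tg,\qquad N=1+\sum_h\{|L_h|/\rho+|X^Tv_h|/\rho^{1/2}\},$$
with $0/0=0$. Then $\|N\|_{\psi_2}\le C$ and $N\le C(1+|W|)$.

**Lemma 1.** *If $\vartheta$ is balanced and $\rho\le1$, then on the event $\{\rho^{1/2}HN\le c\}$,*
$$|\delta-s(t)|\le C\{\chi V^{3/2}(HN)^3+\rho^2(HN)^4\},\qquad|\delta|+|s(t)|\le C\rho(HN)^2.$$

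**Lemma 2.** *(a) Uniformly over plausible parameters, $\|\delta\|_1\prec\rho_n$. (b) If $\vartheta$ is balanced and $\rho\le c$, then $\|\delta\|_1\ge c\rho$.*

Fix a small $\iota>0$. By Lemma 2(a) and (A3), with overwhelming probability every plausible parameter has $\mathrm{dist}\le\iota$. For such a parameter, a small ball of fixed radius about $\theta_{0h}$ has mass $\alpha_{0h}+O(\iota)$. Moreover, each atom of weight at least $c$ lies within $O(\iota)$ of some $\theta_{0h}$. By Lemma 2, the bound $|t|\prec\rho_n$ follows for any parameter that is plausible, balanced and has $|t|=O(\iota)$.

The null estimator is plausible and has only $m_0$ atoms. After relabelling, it therefore has $|t|=O(\iota)$, and (A5) applies.

It follows that the true parameter is feasible in the first maximization. Hence $pl_n(\vartheta^{(k)})\ge l_n(\Psi_0,\gamma_0)-C_0$ for every $k$, and all iterates are plausible. In $\vartheta^{(1)}$, only $\theta_{1h}$ and $\theta_{2h}$ can lie near $\theta_{0h}$. Thus $\alpha_h\ge\alpha_{0h}-O(\iota)$ for all $h$, which forces $\alpha-\alpha_0=O(\iota)$. Every atom then has weight at least $c$, so $\theta_{jh}-\theta_{0h}=O(\iota)$. This proves the theorem for $k=1$.

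Suppose it holds for $k$. The fitted linear predictors differ from the corresponding $\eta_h$ by $O_\prec(e_n)$, uniformly over the sample. Therefore
$$w_{i1h}=\beta_h^{(k)}\alpha_{0h}r_{0h}(D_i)\{1+O_\prec(e_n)\},$$
and likewise for $w_{i2h}$ with $1-\beta_h^{(k)}$. The variable $\alpha_{0h}r_{0h}$ lies in $[0,1]$ and has mean $\alpha_{0h}$. Hoeffding's inequality gives $\alpha^{(k+1)}-\alpha_0\prec e_n$.

The unpenalized update of $\beta_h$ is $\beta_h^{(k)}+O_\prec(e_n)$. By the shape of the penalty, $\beta_h^{(k+1)}$ lies between that value and $1/2$. This proves the bound on $\beta^{(k+1)}$, so $\vartheta^{(k+1)}$ is balanced.

Finally we update one atom at a time, following Li and Chen (2010). Replacing only $\theta_{jh}^{(k)}$ by $\theta_{jh}^{(k+1)}$ does not decrease $l_n$, so the resulting parameter is plausible. The means of the two mixing distributions then differ by at most $2\iota$. Since the atom has weight at least $c$, it moves by $O(\iota)$. Plausibility of $\vartheta^{(k+1)}$ gives $|\gamma^{(k+1)}-\gamma_0|\le\iota$. Hence $|t(\vartheta^{(k+1)})|=O(\iota)$, which completes the induction. ∎

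### S2.2 Proof of Theorem 2

**Lemma 3.** *Assume (A1) and $d\le n$. Let $R_\vartheta(D)$ be indexed by a subset of a ball of radius $C$ in dimension at most $Cd$. Suppose it is Lipschitz in $\vartheta$ with constant $n^C(1+|W|^2)$, and $\|R_\vartheta\|_{\psi_1}\le a_n$ with $a_n\ge1/n$. Then, uniformly in $\vartheta$,*
$$\sum_i\{R_\vartheta(D_i)-ER_\vartheta\}\prec\sqrt{nd}\,\|R_\vartheta\|_2+a_nd.$$

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors of dimension at most $n$, and let $A=n^{-1}\sum_i\xi_i\xi_i^T$.*

*(a) If $|\xi_1|\le1$, the $L^k$ norm of $\|A^{1/2}-(EA)^{1/2}\|$ is at most $C_kn^{-1/2}\log^2n$.*

*(b) If $\||\xi_1|\|_k\le C_kd$ for every $k$, then $\|A^{1/2}-(EA)^{1/2}\|\prec d/\sqrt n$.*

**Lemma 5.** *Under the assumptions of Theorem 1, $S_n$ and $G\sim N(0,B)$ can be coupled so that $|S_n-G|_*\prec e_n^2$. Moreover $|G|_*+|S_n|_*\prec\sqrt d$.*

*Step 1: a uniform expansion.* Fix a small $\epsilon>0$, and write $\lesssim$ for an inequality up to a factor $n^{C\epsilon}$. Let $\mathcal N$ be the set of balanced parameters with $\rho\le n^\epsilon\rho_n$, and let
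$$\mathcal E=\{H\le n^\epsilon,\ |W|\le n^\epsilon\sqrt d\}.$$
With overwhelming probability, all observations lie in $\mathcal E$. On $\mathcal E$ we have $\rho^{1/2}HN\lesssim e_n$ throughout $\mathcal N$. By (1), Lemma 1 applies there and $|\delta|\le1/2$.

Put $R_\vartheta=\{\log(1+\delta)-s(t)\}1_{\mathcal E}$ and $\sigma=\chi V^{3/2}+\rho_n^2$. Lemma 1 gives
$$\|R_\vartheta\|_2\lesssim\sigma,\qquad\|R_\vartheta\|_{\psi_1}\lesssim\rho_n.$$
The Lipschitz condition of Lemma 3 holds because, on $\mathcal E$, all linear predictors stay within $1/H$ of the corresponding $\eta_h$.

To compute $ER_\vartheta$, note that the predictors move by at most one when $|W|\le n^\epsilon\sqrt d$. So (A2) makes both $P(\mathcal E^c)$ and $P_\vartheta(\mathcal E^c)$ smaller than any power of $n$. Since $E\delta=Es(t)=0$ and $E\delta1_{\mathcal E^c}=P_\vartheta(\mathcal E^c)-P(\mathcal E^c)$, the same is true of $|E\{\delta-s(t)\}1_{\mathcal E}|$. Also
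$$\big|E\delta^21_{\mathcal E}-\|t\|_B^2\big|\lesssim\rho_n\sigma,\qquad E|\delta|^31_{\mathcal E}\lesssim\rho_n^3.$$
Expanding the logarithm gives $\big|ER_\vartheta+\|t\|_B^2/2\big|\lesssim\rho_n\sigma$.

Let $Q(t)=2\langle t,S_n\rangle-\|t\|_B^2$. By Lemma 3, with overwhelming probability and uniformly on $\mathcal N$,
$$\big|2\{l_n(\vartheta)-l_n(\Psi_0,\gamma_0)\}-Q(\sqrt n\,t)\big|
\lesssim\sqrt{nd}\,\sigma+d\rho_n\lesssim\chi e_n\sqrt n\,V+e_n^2.\tag{S2}$$

*Step 2: maximization.* Write $\sqrt n\,t=t'+\tau t''$ with $t'\in\mathcal L$, $t''\in\mathcal T(B)$ and $\tau\ge0$. The two parts are $B$-orthogonal, so
$$Q(\sqrt n\,t)=Q(t')+2\tau\langle t'',S_n\rangle-\tau^2.$$
By (S1), $\sqrt n\,V\le C\tau$. Put $Q_0=\max_{\mathcal L}Q$ and $\phi_n=\Phi(S_n,B)_+$. Then $\max_{\mathcal K}Q=Q_0+\phi_n^2$.

By (S1) and Lemma 5, the maximizers of $Q$ over $\mathcal L$ and over $\mathcal K$ have norm $O_\prec(\sqrt d)$. They therefore correspond to parameters in $\mathcal N$ with all $\beta_h=1/2$. The first is feasible under the null hypothesis. The second is feasible in the first step of the EM test, by (A5). Both have $\chi=0$. Theorem 1, (S2) and monotonicity of $pl_n$ give
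$$2\{l_n(\hat\Psi_0,\hat\gamma_0)-l_n(\Psi_0,\gamma_0)\}=Q_0+O_\prec(e_n^2),\qquad EM_n^{(K)}\ge\phi_n^2-O_\prec(e_n^2).$$

By Theorem 1, each $\vartheta^{(K)}$ lies in $\mathcal N$ and has $\chi e_n\prec\Delta_n$. The penalty is nonpositive, so
$$EM_n^{(K)}\le\sup_{\tau\ge0}\big[2\tau\{\phi_n+O_\prec(\Delta_n)\}-\tau^2\big]+O_\prec(e_n^2)
\le\{\phi_n+O_\prec(\Delta_n)\}^2+O_\prec(e_n^2).$$
Since $e_n^2\le\Delta_n\le1$, the theorem follows. ∎

### S2.3 Proof of Theorem 3

The next bound has no dependence on the dimension.

**Lemma 6.** *For every interval $J$, $P\{\Phi(G,B)\in J\}\le C\,\mathrm{length}(J)$.*

*Proof of (2).* We may take $\epsilon$ so small that $u_n=n^{\epsilon/2}\Delta_n\to0$. By (S1) and Lemma 5,
$$|\Phi(S_n,B)-\Phi(G,B)|\le C|S_n-G|_*\prec e_n^2.$$
Combine this with Theorem 2. Outside an event of probability $O(n^{-1})$, and for all $x\ge x_0$,
$$\{\Phi(G,B)\le\sqrt x-u_n\}\subset\{EM_n^{(K)}\le x\}\subset\{\Phi(G,B)\le\sqrt x+u_n\}.$$
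Lemma 6 now gives (2).

*Proof of (3).* Put $\omega_n=d/\sqrt n$, and let $\|\cdot\|_{(n)}$ be the empirical $L^2$ norm. By Theorem 1, the null estimates of the weights and of all linear predictors have error $O_\prec(\omega_n)$. By (A2), so do the estimates of $r_{kh}(D_i)$ for $k\le2$.

Lemma 4(b), applied to the vectorized matrices $W_iW_i^T$, gives $\sup_{|u|=1}\|(u^TW)^2\|_{(n)}\prec1$. This yields the first of the bounds
$$\sup_{t\in\mathcal K,\,|t|\le1}\|\langle t,\hat b-b\rangle\|_{(n)}\prec\omega_n,\qquad\|B_n^{1/2}-B^{1/2}\|\prec\omega_n,\tag{S3}$$
where $B_n=n^{-1}\sum_ib_ib_i^T$. The second is Lemma 4(b) for the $b_i$.

By (S1) and (S3), $\langle t,(\hat B-B)t'\rangle\prec\omega_n$ uniformly over unit $t,t'\in\mathcal K$. Also by (S1), we have $cI\preceq B_{11}\preceq CI$, and for $M\in\mathcal C$,
$$|B_{12}M|\le C|M|,\qquad c|M|^2\le\langle M,\tilde B_{22}M\rangle\le C|M|^2.$$
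So the elements of $\mathcal T(\hat B)$ and $\mathcal T(B)$ generated by the same unit $M\in\mathcal C$ differ by a vector $(t_1,\lambda M)$ with $|t_1|+|\lambda|\prec\omega_n$. Hence, uniformly in $x$,
$$\Phi(x,\hat B)-\Phi(x,B)\prec\omega_n|x|_*.\tag{S4}$$

Take independent standard normal $\zeta_i$, and put $\hat G=n^{-1/2}\sum_i\zeta_i\hat b_i$ and $G^\circ=n^{-1/2}\sum_i\zeta_ib_i$. On an enlarged space, $G^\circ=B_n^{1/2}\zeta'$ for a standard normal vector $\zeta'$ independent of the data. Set $G=B^{1/2}\zeta'$.

For unit $t\in\mathcal K$, the variables $\langle t,\hat G-G^\circ\rangle$ and $\langle t,G^\circ-G\rangle$ are conditionally centered normal, with standard deviations $O_\prec(\omega_n)$ by (S3). A union bound over a net gives $|\hat G-G|_*\prec\sqrt d\,\omega_n=e_n^2$. With (S4) and $|G|_*\prec\sqrt d$, we obtain $\Phi(\hat G,\hat B)-\Phi(G,B)\prec e_n^2$.

Apply Markov's inequality to the conditional probability of the exceptional event, and then Lemma 6. This gives
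$$\sup_x|P(\hat T\le x\mid D_1,\dots,D_n)-P(T\le x)|\prec e_n^2.$$
Thus, with overwhelming probability, $\hat c$ lies between the $(1-\alpha_*\pm u_n)$-quantiles of $T$. These are bounded away from zero, because $\Phi(G,B)$ dominates a standard normal variable and $\alpha_*<1/2$. By Lemma 6, $T$ has no positive atom. Applying (2) at the two quantiles proves (3). ∎

### S2.4 Proof of Theorem 4

Let $\pi(\eta)=1/(1+e^{-\eta})$ and $r=Y-1/3$. Then $r$ is independent of $X$ and has variance $2/9$. Direct differentiation gives $r_{11}=r$, $r_{21}=r/3$ and $r_{31}=-r/3$. Hence
$$s(t)=r\,(g+X^T\mu+X^TMX/6).$$
Write $\mu=(\mu_U,\mu_\xi)$, and let $M_U$ and $M_\xi$ be the diagonal blocks of $M$.

*Step 1: the conditions.* Conditions (A1), (A2) and (A5) are immediate. We have
$$18\|t\|_B^2=2|M_\xi/6|^2+|\mu_\xi|^2+(g+\mathrm{tr}M_\xi/6)^2+\sum_{x\in\{-1,1,2\}}(g+\mu_Ux+M_Ux^2/6)^2.$$
The last sum controls $g$, $\mu_U$ and $M_U$. So (A4) holds with $\Sigma=I$.

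For (A3), rotation invariance reduces the problem to $\xi\in\mathbb R^2$. By compactness it is enough to check identifiability. Suppose a mixture with at most two atoms has success probability $1/3$ almost surely, and consider the stratum $U=0$.

If every atom has a nonzero $\xi$-coefficient, the limits of the success probability along two opposite generic directions sum to one, which is impossible. If exactly one atom does, the probability is not constant. So all $\xi$-coefficients vanish, and $\gamma=\gamma_0$. Now add the equations for $U=1$ and $U=-1$, and use
$$\pi(\gamma_0+x)+\pi(\gamma_0-x)=1-\frac{3}{5+4\cosh x}>\frac23\qquad(x\ne0).$$
This shows that the $U$-coefficients vanish too.

*Step 2: the Gaussian projection.* Let $M=vv^T$ with $v=\sqrt6\,(a,\sqrt\tau\,u^T)^T$ and $|u|=1$. Then
$$s(t)=r\Big(1\{U=0\}\big[\tau\{(u^T\xi)^2-1\}+\xi^T\mu_\xi\big]+\varphi(U)\Big),$$
where $\varphi(U)=\tau1\{U=0\}+g+\mu_UU+a^2U^2$. View $\varphi$ as a vector indexed by $U=-1,0,1,2$. Then
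$$18\|t\|_B^2=2\tau^2+|\mu_\xi|^2+|\varphi|^2.$$

The vector $\varphi^*=\frac3{20}(-1,3,-3,1)$ is orthogonal to $1$, $U$ and $U^2$, and satisfies
$$\varphi^*(0)=|\varphi^*|^2=\tfrac9{20},\qquad\sum_x\varphi^*(x)x^3=\tfrac9{10}.$$
So $|\varphi|^2\ge9\tau^2/20$. Equality holds, with $\varphi=\tau\varphi^*$, at
$$g=-\tfrac{11}{20}\tau,\qquad\mu_U=-\tfrac3{20}\tau,\qquad a=\tfrac12\sqrt\tau.$$
Call this point, with $\mu_\xi=0$, $\tau t_u$. The vector $t_u$ is $B$-orthogonal to $\mathcal L$, and $\|t_u\|_B^2=49/360$.

Every $t\in\mathcal T(B)$ has $\mu_\xi=0$, $\tau^2\le360/49$ and $|\varphi|^2\le18$. On this set, the process $\langle t,G\rangle$ has the law of $18^{-1/2}(\tau u^T\mathbb Gu+\varphi^T\zeta)$, with an independent $\zeta\sim N(0,I_4)$. Hence $\sqrt T\le(20/49)^{1/2}\|\mathbb G\|+|\zeta|$. This proves the bound on $T$.

*Step 3: an expansion that keeps the cubic term.* Fix $\beta\in\mathcal B$ with $\beta<1/2$, and put $\kappa=(1-2\beta)/\sqrt{\beta(1-\beta)}>0$. Consider parameters with this $\beta$ and with $\rho\le C_1\rho_n$, for any fixed $C_1$. Let $\vartheta^\pm$ be the two parameters obtained by using $\pm u$. They have the same $s(t)$.

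The derivatives of $\pi$ are bounded. So for every $D$, with $N$ and $L=L_1$ as in Section S2.1,
$$\delta^\pm=s(t)+\tfrac\kappa6r_{31}(X^Tv^\pm)^3+O(\rho^2N^4),\qquad|\delta^\pm|\le C\rho N^2.$$
The two cubic terms cancel on $\{U=0\}$. Their average is
$$s_3=-\frac{6^{3/2}\kappa}{18}\,a^3U^3r.$$

The two linear predictors of each mixture lie on opposite sides of $\gamma_0+L$. Therefore $ce^{-|L|}\le1+\delta^\pm\le3$. For $\delta=\delta^\pm$, it follows that
$$|\log(1+\delta)|\le C(|\delta|+|L|),\qquad|\log(1+\delta)-\delta+\delta^2/2|\le C(1+|L|)|\delta|^3.$$
Consequently $R=\frac12\sum_\pm\log(1+\delta^\pm)-s(t)-s_3$ satisfies
$$\|R\|_2\le C\rho_n^2,\qquad\|R\|_{\psi_1}\le C\rho_n,\qquad ER=-\tfrac12\|t\|_B^2-E\{s(t)s_3\}+O(\rho_n^3).$$

By Lemma 3, the centered sum of $R$ is uniformly $O_\prec(p\rho_n)$. The sum of $s_3$ is uniformly $O_p(\sqrt n\rho_n^{3/2})=O_p(\sqrt p)$. Put $\ell_n=p(p/n)^{1/4}$. The growth assumptions give $\sqrt p+n^\epsilon p\rho_n=o(\ell_n)$ for small $\epsilon$. Thus, uniformly,
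$$\sum_\pm\{l_n(\vartheta^\pm)-l_n(\Psi_0,\gamma_0)\}=Q(\sqrt n\,t)-2nE\{s(t)s_3\}+o_p(\ell_n).\tag{S5}$$

First take $v=0$. For large $C_1$, with probability close to one, $Q(\sqrt n\,t)\le-p$ on the sphere $|t|=C_1\rho_n$ in $\mathcal L$. The null log-likelihood is concave, so its maximizer lies inside that sphere. Hence
$$2\{l_n(\hat\Psi_0,\hat\gamma_0)-l_n(\Psi_0,\gamma_0)\}\le Q_0+o_p(\ell_n).\tag{S6}$$

*Step 4: the largest eigenvalue.* Let $A=\sum_{i:U_i=0}r_i(\xi_i\xi_i^T-I)$. We claim that
$$\lambda_{\max}(A)=2(np/18)^{1/2}+O_p(\sqrt n+p).\tag{S7}$$
Given all $(U_i,Y_i)$, the matrix $A$ is a linear combination of two independent centered Wishart matrices, one for each value of $Y$.

Consider one of them, with $m\asymp n$ degrees of freedom. Bartlett's decomposition writes it as
$$(\sqrt mI+F)(\sqrt mI+F)^T-mI.$$
Here $F$ is lower triangular with independent entries, standard normal below the diagonal, and $(\sqrt m+F_{jj})^2\sim\chi^2_{m-j+1}$. By the $L^1$ Berry–Esseen theorem, $\chi_k-\sqrt k$ can be coupled with $N(0,1/2)$ with mean absolute error $O(k^{-1/2})$.

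Hence $F+F^T=\mathbb G+O_p(p/\sqrt n)$ and $FF^T=O_p(p)$ in operator norm. Adding the two matrices gives
$$A=\Big(\sum_{i:U_i=0}r_i^2\Big)^{1/2}\mathbb G+O_p(p).$$
The sum in parentheses is $n/18+O_p(\sqrt n)$, and (S7) follows.

*Step 5: conclusion.* Let $\hat t$ maximize $Q(\sqrt n\,t)$ over $\mathcal L$. Then $|\hat t|=O_p(\rho_n)$. Its coordinates $g$ and $\mu_U$ are $O_p(n^{-1/2})$, since $B_{11}$ is block diagonal. Let $\hat u$ be a leading unit eigenvector of $A$, and take
$$t=\hat t+\tau t_{\hat u},\qquad\tau=\tfrac{720}{49}\{p/(18n)\}^{1/2},\qquad a=\tfrac12\sqrt\tau.$$
By orthogonality and (S7),
$$Q(\sqrt n\,t)=Q_0+2\tau\Big\{\lambda_{\max}(A)+\sum_ir_i\varphi^*(U_i)\Big\}-\tfrac{49}{360}n\tau^2
=Q_0+\tfrac{80}{49}p+o_p(\ell_n).$$

Here $s_3=-c_\beta\tau^{3/2}U^3r$, with $c_\beta=6^{3/2}\kappa/144>0$. Therefore
$$-2nE\{s(t)s_3\}=\frac{nc_\beta\tau^{3/2}}9\Big\{\frac9{10}\tau+O_p(n^{-1/2})\Big\}=\frac{c_\beta}{10}n\tau^{5/2}+o_p(\ell_n),$$
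and $n\tau^{5/2}$ is a positive constant times $\ell_n$.

With probability tending to one, both $\vartheta^\pm$ are feasible in the first step of the test. So
$$EM_n^{(K)}\ge\sum_\pm\{l_n(\vartheta^\pm)-l_n(\hat\Psi_0,\hat\gamma_0)\}-C.$$
Now (S5) and (S6) give the lower bound on $EM_n^{(K)}$. The remaining assertions follow because $\ell_n/\sqrt p\to\infty$. ∎

## S3. Proof of Lemmas 1–6 and Proposition 1

### S3.1 Proof of Lemma 1

The predictor of component $(j,h)$ is $\eta_h+x_{jh}$, where $|x_{jh}|\le C\rho^{1/2}N\le1/H$. For $|x|\le1/H$, we have $f(Y;\eta_h+x)\le Cf_0$ and $|\partial_\eta^4f(Y;\eta_h+x)|\le CH^4f_0$. Expanding each component to third order therefore leaves a remainder in $\delta$ of at most $C\rho^2(HN)^4$.

With weights $\beta_h$ and $1-\beta_h$, the first three moments of $x_{jh}$ are
$$L_h,\qquad(X^Tv_h)^2+L_h^2,\qquad\frac{1-2\beta_h}{\sqrt{\beta_h(1-\beta_h)}}(X^Tv_h)^3+3L_h(X^Tv_h)^2+L_h^3.$$
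The cubic term in $v_h$ contributes at most $C\chi V^{3/2}(HN)^3$. The terms $L_h^2$, $L_h(X^Tv_h)^2$ and $L_h^3$ contribute at most $C\rho^2(HN)^4$. So does replacing $\alpha_h$ by $\alpha_{0h}$ in the remaining terms of order one and two. What is left is $s(t)$.

The second inequality follows from $|s(t)|\le C\rho(HN)^2$, $V\le C\rho$ and $\rho^{1/2}HN\le c$. ∎

### S3.2 Proof of Lemma 2

(a) We average the density with $f_0$, as in van de Geer (2000). Let $\psi=\log(1+\delta/2)$. By concavity, a plausible parameter has $\sum_i\psi(D_i)\ge-C_0/2$. The inequality between Hellinger affinity and total variation gives
$$Ee^{\psi/2}\le(1-\|\delta\|_1^2/16)^{1/2}\le\exp(-\|\delta\|_1^2/32).$$

As a function of the weights, the atoms and $\gamma$, $\psi$ is Lipschitz with constant $C\Lambda(1+|W|)$. Given $L$, this is at most $n^{C_L}$ on the whole sample, except with probability $n^{-L}$.

Take an $n^{-C_L-2}$-net inside the set $\{\|\delta\|_1\ge n^\epsilon\rho_n\}$, of size at most $\exp(C_L'd\log n)$. If the set contains a plausible parameter, some net point has $\sum_i\psi(D_i)\ge-C_0/2-1$. By Markov's inequality, this has probability at most $C\exp(C_L'd\log n-n^{2\epsilon}d/32)$.

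(b) Hölder's inequality and (S1) give $\|s(t)\|_1\ge\|s(t)\|_2^3/\|s(t)\|_4^2\ge c\rho$. The event in Lemma 1 fails with probability at most $C\rho$, so its complement contributes at most $C\rho^{3/2}$ to $E|s(t)|$. Lemma 1 then gives $\|\delta\|_1\ge c\rho-C\rho^{3/2}$. ∎

### S3.3 Proof of Lemma 3

Theorem 4 of Adamczak (2008), applied to a single function, implies that for i.i.d. $R_i$ and $x\ge1$,
$$P\Big\{\Big|\sum_i(R_i-ER_i)\Big|>C\big(\|R_1\|_2\sqrt{nx}+\|R_1\|_{\psi_1}x\log n\big)\Big\}\le Ce^{-x}.$$
Use this on an $n^{-A}$-net with $x=n^\epsilon d$. For large fixed $A$, the Lipschitz bound transfers the sum, the mean and the $L^2$ norm from the net to every $\vartheta$, with total error $O_\prec(1/n)$. ∎

### S3.4 Proof of Lemma 4

We use the inequality $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ for positive semidefinite matrices (Bhatia, 1997, Theorem X.1.1).

(a) Put $R=(EA)^{1/2}$, $\lambda=n^{-1/2}$, $P_x=\exp\{-x(R+\lambda I)\}$ and
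$$F=\int_0^\infty P_x(A-EA)P_x\,dx.$$
Then $(R+\lambda I)F+F(R+\lambda I)=A-EA$, so $(R+F)^2=A-2\lambda F+F^2$. The positive square root of $(R+F)^2$ is therefore within $\|F\|+\lambda$ of $A^{1/2}$. It is also within $2\|F\|$ of $R+F$, since $R+F\succeq-\|F\|I$. Hence
$$\|A^{1/2}-R\|\le4\|F\|+\lambda.$$

Consider independent centered symmetric matrices of dimension at most $n$ and norm at most $a$, whose sum has a second-moment matrix of norm at most $\sigma^2$. By the matrix Bernstein inequality (Tropp, 2012), the norm of the sum has $L^k$ norm at most $C_k(\sigma+a)\log n$.

Here $|P_x\xi_i|\le e^{-\lambda x}$ and $\|P_xR^2P_x\|\le e^{-2\lambda x}\min(1,x^{-2})$. So for $P_x(A-EA)P_x$ we may take
$$a=\lambda^2e^{-2\lambda x},\qquad\sigma=\lambda e^{-2\lambda x}\min(1,1/x).$$
Integrating over $x$ bounds the $L^k$ norm of $\|F\|$ by $C_k\lambda\log^2n$.

(b) Replace $\xi_i$ by zero when $|\xi_i|>n^\epsilon d$. With overwhelming probability this leaves $A$ unchanged. It changes $EA$ by at most $C_Ld^2n^{-L}$ in norm, for every $L$. Now rescale and apply (a). ∎

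### S3.5 Proof of Lemma 5

The argument adapts the martingale embedding method of Eldan, Mikulincer and Zhai (2020). Couplings that are accurate in each fixed direction were obtained for log-concave vectors by Fang and Koike (2022).

Realize $b/d$ as a Borel function of $\mathbb B_1$, where $\mathbb B$ is a scalar Brownian motion. Itô's representation gives $b/d=\int_0^1\phi_x\,d\mathbb B_x$ with a vector integrand. Set $\phi_x=0$ for $x>1$, and change time by $x\mapsto\int_0^x(1+|\phi_y|^2)\,dy$. For another scalar Brownian motion $\mathbb B'$, this gives
$$b/d=\int_0^\infty\psi_x\,d\mathbb B'_x,\qquad|\psi_x|\le1,$$
where $\psi_x=0$ after the time $\tau=1+\int_0^1|\phi_y|^2dy$. The Burkholder–Davis–Gundy and Doob inequalities have dimension-free constants for vector martingales. They give $E\tau^k\le C_k$ for all $k$.

Take $n$ independent copies, and put $A_x=n^{-1}\sum_i\psi_{ix}\psi_{ix}^T$. On an enlarged space there is a vector Brownian motion $\tilde{\mathbb B}$ such that
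$$S_n=d\int_0^\infty A_x^{1/2}\,d\tilde{\mathbb B}_x.$$
Define $G=d\int_0^\infty(EA_x)^{1/2}\,d\tilde{\mathbb B}_x$. By Itô's isometry, $G\sim N(0,B)$.

For $|t|\le1$, $\langle t,S_n-G\rangle/d$ is the terminal value of a continuous martingale whose quadratic variation is at most
$$\Xi=\int_0^\infty\|A_x^{1/2}-(EA_x)^{1/2}\|^2dx.$$
By Lemma 4(a) and Minkowski's inequality, the integral over $x\le n^\epsilon$ is $O_\prec(n^{\epsilon-1})$. With overwhelming probability all $\tau_i\le n^\epsilon$, and then the rest is at most $E(\tau-n^\epsilon)_+\le1/n$. Hence $\Xi\prec1/n$.

The exponential martingale inequality gives
$$P\{|\langle t,S_n-G\rangle|>d\,y,\ \Xi\le z\}\le2e^{-y^2/(2z)}.$$
Take a union bound over an $n^{-2}$-net of $\{t\in\mathcal K:|t|\le1\}$, and use the crude bound $|S_n|+|G|\prec d\sqrt n$ between net points. We obtain $|S_n-G|_*\prec d\rho_n=e_n^2$.

The same net and (S1) give $|G|_*\prec\sqrt d$, and the bound on $|S_n|_*$ follows. ∎

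### S3.6 Proof of Lemma 6

Let $j$ be the vector with $t_1=0$ and every $M_h=\Sigma$. By (A4), $B-c^2jj^T\succeq0$. So we may write $G=G'+c\zeta j$, with $\zeta\sim N(0,1)$ independent of $G'$.

Each $t\in\mathcal T(B)$ is the $B$-orthogonal residual of $(0,M)$. Therefore
$$1=\|t\|_B\le\|(0,M)\|_B\le C\sum_h\mathrm{tr}M_h\le C\langle t,j\rangle.$$
Given $G'$, the function $\zeta\mapsto\Phi(G'+c\zeta j,B)$ thus increases at rate at least $c/C$. The preimage of $J$ is an interval of length at most $(C/c)\,\mathrm{length}(J)$, and $\zeta$ has a bounded density. ∎

### S3.7 Proof of Proposition 1

*Condition (A2).* In all three models, $H\le C(1+|y|+\sum_he^{|\eta_h|})$. The moment bounds follow because the $\eta_h$ are sub-Gaussian. Also $\Lambda\le C(1+|Y|)/f_0$, and the Cauchy–Schwarz inequality gives
$$Ef_0^{-1/2}=E\int f_0^{1/2}\,d\nu\le C(1+EY^2)^{1/2}.$$
Hence $E\Lambda^{1/4}\le C$.

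*Condition (A3).* Suppose that $\|\delta\|_1\to0$ along a sequence of models and parameters. Let $\Psi$ have weights $\alpha_j$ and atoms $\theta_j$, and put $\zeta_j=X^T\theta_j+Z^T\gamma$. Pass to a subsequence along which all weights converge, the vector of all $\zeta_j$ and $\eta_h$ converges in law, and
$$|(\theta_j,\gamma)-(\theta_{0h},\gamma_0)|\to d_{jh}.$$
The $L^1(\nu)$ distance between two mixtures is a bounded continuous function of their weights and predictors. So in the limit the two mixtures agree almost surely.

It suffices to show that $\{j:d_{jh}=0\}$ has limiting weight $\alpha_{0h}$ for each $h$, since then $\mathrm{dist}\to0$.

In case (a), finite normal and Poisson mixtures are identifiable. So the limiting weighted point sets $(\zeta_j)$ and $(\eta_h)$ coincide almost surely. By the small-ball assumption, the limiting $\eta_h$ are almost surely distinct, and $\zeta_j\ne\eta_h$ almost surely when $d_{jh}>0$. This proves the claim.

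In case (b), the limiting predictors are affine functions of a standard normal vector, and
$$\sum_j\alpha_j\tanh(\zeta_j/2)=\sum_h\alpha_{0h}\tanh(\eta_h/2)$$
identically. The constant function and the hyperbolic tangents of nonconstant affine functions, no two equal up to sign, are linearly independent (Sussmann, 1992). So the weight of $\{j:\zeta_j=\eta_h\}$ minus that of $\{j:\zeta_j=-\eta_h\}$ is $\alpha_{0h}$. Since the $\alpha_{0h}$ sum to one, the first weight equals $\alpha_{0h}$. By (A1), $\zeta_j=\eta_h$ in the limit if and only if $d_{jh}=0$.

*Condition (A4).* Write $s(t)=\sum_h\sum_{k\le2}r_{kh}P_{kh}(W)$, where $P_{kh}$ is a polynomial of degree at most $k$. We find an event $\mathcal F$ determined by $W$ such that
$$P(\mathcal F)\ge\tfrac12,\qquad E1_{\mathcal F}WW^T\succeq c_1I,\qquad Es(t)^2\ge c\sum_{k,h}E1_{\mathcal F}P_{kh}^2.$$
Jensen's inequality then gives (A4) with $\Sigma=E1_{\mathcal F}XX^T/c_1$.

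In case (a), let $\mathcal F$ be the event that all $|\eta_h|\le1/x$ and all $|\eta_h-\eta_{h'}|\ge x$ for $h\ne h'$. Its complement has uniformly small probability for small fixed $x$, which gives the first two properties. Up to a common factor, $\partial_\eta^kf(y;\eta_h)$ is $e^{y\eta_h}$ times a polynomial in $y$ of exact degree $k$. These functions are linearly independent on $\mathcal F$. Compactness and Fatou's lemma give, on $\mathcal F$,
$$E\{s(t)^2\mid W\}\ge\Big(\int\Big|\sum_{k,h}P_{kh}\,\partial_\eta^kf(y;\eta_h)\Big|\,d\nu\Big)^2\ge c\sum_{k,h}P_{kh}^2.$$

In case (b), let $\mathcal F$ be the whole space. We have
$$Es(t)^2\ge4E\Big\{\sum_{k,h}\pi^{(k)}(\eta_h)P_{kh}(W)\Big\}^2.$$
Condition on the residual of the Gaussian regression of $W$ on $\eta=(\eta_1,\dots,\eta_{m_0})$. The residual is independent of $\eta$, and each $P_{kh}$ becomes a polynomial in $\eta$ of degree at most two.

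The functions $\pi^{(k)}(\eta_h)$ are linearly independent over polynomials. Indeed, fix all coordinates except $\eta_h$. The function $\pi^{(k)}$ has a pole of exact order $k+1$ at each of infinitely many complex points. A vanishing combination therefore forces $P_{2h}$, then $P_{1h}$, then $P_{0h}$ to vanish.

The law of $\eta$ ranges over a compact set of nondegenerate Gaussian laws. So the conditional expectation of the square is at least $c$ times that of $\sum_{k,h}P_{kh}^2$. Taking expectations completes the proof. ∎
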